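# Hot-SVD without SVD: A Short Existence Proof based on Plane Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Wang and Yang that every complex tubal tensor has a higher-order t-singular value decomposition (Hot-SVD). The factors are unitary tubal matrices and the core is all-orthogonal. The slices of the core have nonincreasing Frobenius norms when the underlying transform is a nonzero multiple of a unitary matrix. In the transform domain, we choose the core to minimize $\sum (i_1+\cdots+i_N)|S(i_1,\ldots,i_N)|^2$. Rotating two parallel slices then gives one inequality, which contains both all-orthogonality and ordering. The proof uses compactness, but no SVD, spectral theorem, unfolding or Kronecker product. Afterwards we recover the link with t-SVD and, under the same assumption on the transform, the $\sqrt N$ error bounds for truncating a tubal tensor of order $N$.

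## 1 Introduction

The t-product [8] and its extension to an arbitrary invertible transform $L$ [7] treat a third-order tensor as a matrix whose entries are vectors, called tubal scalars. Such tubal matrices have a singular value decomposition, the t-SVD. For ordinary tensors, a standard generalization of the SVD is the higher-order SVD (HOSVD) [2].

Hot-SVD combines the two. It appeared under the name THOSVD in [11, 12]. Wang and Yang [17, Theorem 4.2] proved that it exists, with an all-orthogonal and ordered core. Their proof introduces a second transpose and a tubal Kronecker product, expresses the unfoldings of a multilinear product through them, and applies t-SVD to each unfolding. Hoyos and Kileel [6] have since extended HOSVD and its error bounds to a class of commutative $*$-algebras, again starting from matrix SVDs.

The argument of [17] can be shortened with known tools. Applying $L$ splits a tubal tensor into ordinary tensors, which we call its faces. One can then quote HOSVD for each face, which leaves the work to [2]. Alternatively, one can diagonalize the Gram matrix of each mode and check that the modes do not disturb one another, as is done for reduced density matrices in [9]. This last route is the simplest earlier one that we know, and it is short once the spectral theorem is granted.

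In this paper, we replace the factorization, the compatibility check and the sorting by one computation. The core is obtained from a single minimization over all modes, so there is no induction on modes or dimensions. The routes compare as follows.

| Route | Result taken as given | Compatibility of the modes | Source of the ordering |
|---|---|---|---|
| Wang and Yang [17] | t-SVD | new transpose, tubal Kronecker product, unfolding formula | sorted singular values |
| Faces, then the proof in [2] | matrix SVD | Kronecker product, unfolding formula | sorted singular values |
| Faces, then Gram matrices | spectral theorem | transformation rules for Gram matrices | sorted eigenvalues |
| This paper | extreme value theorem | one minimizer serves all modes | the inequality that gives orthogonality |

The ingredients have precedents. Wilf [18] proved the spectral theorem by compactness and a plane rotation, and Hestenes [5] used rotations to orthogonalize pairs of vectors. Weighted traces whose extrema diagonalize and sort a matrix were studied by Brockett [1], and Speyer's worksheet [15] derives the spectral theorem from one. In quantum thermodynamics our objective is the energy of a noninteracting system. Its minimizers under local unitaries are known to have diagonal, ordered reduced states [10, 13, 14], a description given there in terms of eigendecompositions. Our contribution is to use this minimization as the existence proof itself, working directly on the slices of the core. We are not aware of an earlier proof of HOSVD or Hot-SVD along these lines.

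Section 2 fixes the definitions, and Section 3 contains the rotation argument. Section 4 deduces the main theorem and then relates it to t-SVD. Section 5, which the main theorem does not need, treats truncation. Section 6 concludes.

## 2 Preliminaries

For a tensor $T\in\mathbb C^{I_1\times\cdots\times I_N}$, the slice $T_{i_n=\alpha}$ is obtained by fixing the $n$-th index at $\alpha$. We regard slices as vectors, with $\langle x,y\rangle=\sum_j\overline{x_j}\,y_j$. All norms are Frobenius norms. The $n$-mode product with a matrix $U$ is

$$
(T\times_nU)(i_1,\ldots,j,\ldots,i_N)=\sum_{i_n}T(i_1,\ldots,i_n,\ldots,i_N)\,U(j,i_n).
$$

Interchanging finite sums gives

$$
T\times_mU\times_nV=T\times_nV\times_mU\quad(m\ne n),\qquad T\times_nU\times_nV=T\times_n(VU).\tag{2.1}
$$

**Definition 2.1** ([7]). Let $\mathbb C_p=\mathbb C^p$ be the set of tubal scalars, and fix an invertible linear map $L:\mathbb C_p\to\mathbb C_p$. Write $\mathbf a^{[k]}$ for the $k$-th component of $L(\mathbf a)$. The product and the Hermitian transpose of tubal scalars are defined by

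$$
(\mathbf a*\mathbf b)^{[k]}=\mathbf a^{[k]}\mathbf b^{[k]},\qquad(\mathbf a^H)^{[k]}=\overline{\mathbf a^{[k]}},\qquad k=1,\ldots,p.
$$

**Definition 2.2** ([17]). A tubal tensor is an array $\mathcal A\in\mathbb C_p^{I_1\times\cdots\times I_N}$, and a tubal matrix is a tubal tensor with $N=2$. The product $\mathcal A*_n\mathcal U$ is given by the formula for $\times_n$, with entries multiplied by $*$.

The $k$-th *face* $\mathcal A^{[k]}$ is the ordinary tensor obtained by replacing each entry $\mathbf a$ of $\mathcal A$ by $\mathbf a^{[k]}$.

**Definition 2.3** ([7, 17]). The product, Hermitian transpose and identity for tubal matrices are defined by $(\mathcal U*\mathcal V)^{[k]}=\mathcal U^{[k]}\mathcal V^{[k]}$, $(\mathcal U^H)^{[k]}=(\mathcal U^{[k]})^H$ and $\mathcal I^{[k]}=I$. A square tubal matrix $\mathcal U$ is unitary if $\mathcal U*\mathcal U^H=\mathcal U^H*\mathcal U=\mathcal I$.

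Four facts follow directly. Their use to work face by face is standard [7, 11].

- **(F1)** The faces determine a tubal tensor and can be prescribed freely, because $L$ is bijective.
- **(F2)** $(\mathcal A*_n\mathcal U)^{[k]}=\mathcal A^{[k]}\times_n\mathcal U^{[k]}$, because $\mathbf a\mapsto\mathbf a^{[k]}$ preserves sums and products.
- **(F3)** A tubal matrix is unitary if and only if all its faces are unitary.
- **(F4)** If $L=cW$ with $c\neq0$ and $W$ unitary, then $\|\mathcal A\|^2=|c|^{-2}\sum_k\|\mathcal A^{[k]}\|^2$, because $\|L(\mathbf a)\|=|c|\,\|\mathbf a\|$ for every entry.

## 3 The Index Moment of a Tensor

We give each position of a tensor a weight equal to the sum of its indices.

**Definition 3.1.** The *index moment* of $T\in\mathbb C^{I_1\times\cdots\times I_N}$ is

$$
\Phi(T)=\sum_{i_1,\ldots,i_N}(i_1+\cdots+i_N)\,|T(i_1,\ldots,i_N)|^2 .
$$

The *orbit* of a tensor $A$ is the set of all $A\times_1U_1^H\cdots\times_NU_N^H$ with $U_1,\ldots,U_N$ unitary.

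The next proposition carries all the work.

**Proposition 3.1.** *For every $A\in\mathbb C^{I_1\times\cdots\times I_N}$, the index moment attains its minimum on the orbit of $A$. Every minimizer $S$ satisfies*

$$
\langle S_{i_n=\alpha},S_{i_n=\beta}\rangle=0,\qquad\|S_{i_n=\alpha}\|\ge\|S_{i_n=\beta}\|
$$

*for all $n$ and all $1\le\alpha<\beta\le I_n$.*

*Proof.* The orbit is a continuous image of a product of unitary groups. It is therefore compact, and a minimizer $S$ exists.

Put $x=S_{i_n=\alpha}$ and $y=S_{i_n=\beta}$. For $z\in\mathbb C$, form $S'$ by replacing these two slices with

$$
x'=\frac{x+zy}{\sqrt{1+|z|^2}},\qquad y'=\frac{y-\bar zx}{\sqrt{1+|z|^2}}.
$$

This is an $n$-mode product with a unitary matrix, so $S'$ lies in the orbit by (2.1). At each position $j$ of the slices we have $|x'_j|^2+|y'_j|^2=|x_j|^2+|y_j|^2$, and the weight of $y_j$ exceeds that of $x_j$ by $\beta-\alpha$. Hence

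$$
0\le\Phi(S')-\Phi(S)=(\beta-\alpha)\left(\|x\|^2-\|x'\|^2\right).
$$

Thus $\|x+zy\|^2\le(1+|z|^2)\|x\|^2$, that is,

$$
2\operatorname{Re}\big(z\langle x,y\rangle\big)\le|z|^2\left(\|x\|^2-\|y\|^2\right)\qquad\text{for all }z\in\mathbb C.\tag{3.1}
$$

Take $z=t\,\overline{\langle x,y\rangle}$ with $t>0$, divide by $t$, and let $t\to0$. This gives $\langle x,y\rangle=0$. Then $z=1$ gives $\|x\|\ge\|y\|$. ∎

## 4 Higher-order t-SVD of tubal tensors

The following statement is [17, Theorem 4.2], with the additional conclusion (iii).

**Theorem 4.1 (Hot-SVD of tubal tensors).** *Let $L$ be any invertible linear transform. For every $\mathcal A\in\mathbb C_p^{I_1\times\cdots\times I_N}$ there are unitary tubal matrices $\mathcal U_n\in\mathbb C_p^{I_n\times I_n}$ and a core $\mathcal S\in\mathbb C_p^{I_1\times\cdots\times I_N}$ such that*

$$
\mathcal A=\mathcal S*_1\mathcal U_1\cdots*_N\mathcal U_N,
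$$

*and the following hold for every $n$.*

*(i) All-orthogonality: for $\alpha\ne\beta$,*

$$
\sum\mathcal S(i_1,\ldots,i_{n-1},\alpha,i_{n+1},\ldots,i_N)^H*\mathcal S(i_1,\ldots,i_{n-1},\beta,i_{n+1},\ldots,i_N)=\mathbf 0,
$$

*where the sum runs over all indices except the $n$-th.*

*(ii) Ordering: if $L=cW$ with $c\in\mathbb C\setminus\{0\}$ and $W$ unitary, then*

$$
\|\mathcal S_{i_n=1}\|\ge\|\mathcal S_{i_n=2}\|\ge\cdots\ge\|\mathcal S_{i_n=I_n}\|.
$$

*(iii) Face-wise ordering: $\|\mathcal S^{[k]}_{i_n=1}\|\ge\cdots\ge\|\mathcal S^{[k]}_{i_n=I_n}\|$ for every $k$.*

*Proof.* By (F1), we can choose $\mathcal S$ and $\mathcal U_1,\ldots,\mathcal U_N$ so that, for each $k$, the matrices $\mathcal U_n^{[k]}$ are unitary and

$$
\mathcal S^{[k]}=\mathcal A^{[k]}\times_1(\mathcal U_1^{[k]})^H\cdots\times_N(\mathcal U_N^{[k]})^H
$$

is a minimizer as in Proposition 3.1. Each $\mathcal U_n$ is unitary by (F3). The factorization holds on every face by (2.1) and (F2), so it holds.

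The $k$-th component of the transformed sum in (i) is $\langle\mathcal S^{[k]}_{i_n=\alpha},\mathcal S^{[k]}_{i_n=\beta}\rangle$. Proposition 3.1 therefore gives (i) and (iii). Squaring (iii) and summing over $k$ gives (ii) by (F4). ∎

This completes the proof of the main theorem. Nothing below is used in it.

**Remark 4.1.** If (iii) is not required, then (i) and (ii) can be achieved for every invertible $L$. In each mode $n$, sort the slices of $\mathcal S$ by Frobenius norm and permute the columns of $\mathcal U_n$ to match. In any other mode, this applies one common permutation to the entries of all slices. It therefore changes neither their norms nor the sums in (i).

We next show that the minimization gives the same decompositions as the t-SVD construction of [17]. Let $T_{(n)}$ be the matrix whose rows list the slices $T_{i_n=\alpha}$, and put $G_n(T)=T_{(n)}T_{(n)}^H$. The classical transformation rules are

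$$
G_n(T\times_nV)=V\,G_n(T)\,V^H,\qquad G_n(T\times_mV)=G_n(T)\quad(m\ne n,\ V^HV=I).\tag{4.1}
$$

The first follows from $(T\times_nV)_{(n)}=VT_{(n)}$. The second holds because $\times_mV$ applies the same isometry to every slice $T_{i_n=\alpha}$.

**Property 4.1 (link with t-SVD).** *Let $\mathcal U_1,\ldots,\mathcal U_N$ be unitary and let $\mathcal S=\mathcal A*_1\mathcal U_1^H\cdots*_N\mathcal U_N^H$. The following are equivalent.*

*(a) $\mathcal S$ satisfies (i) and (iii).*

*(b) For all $n$ and $k$, the columns of $\mathcal U_n^{[k]}$ are eigenvectors of $G_n(\mathcal A^{[k]})$, with eigenvalues in nonincreasing order.*

*(c) For all $k$, the face $\mathcal S^{[k]}$ minimizes $\Phi$ on the orbit of $\mathcal A^{[k]}$.*

*Proof.* Work on one face, with ordinary tensors $A$, $S$ and matrices $U_n$. By (4.1), $G_n(S)=U_n^HG_n(A)U_n$. Condition (a) says that these matrices are diagonal with nonincreasing diagonal entries, which is (b).

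Proposition 3.1 shows that (c) implies (a). Conversely, under (a),

$$
\Phi(S)=\sum_n\sum_\alpha\alpha\,\|S_{i_n=\alpha}\|^2=\sum_n\sum_\alpha\alpha\,\lambda_\alpha(G_n(A)),
$$

where $\lambda_\alpha$ denotes the $\alpha$-th largest eigenvalue. This value depends only on $A$. Since a minimizer satisfies (a), it is the minimum. ∎

Condition (b) says that $\mathcal U_n$ is a left factor in a t-SVD of the mode-$n$ unfolding, with the singular values of each face in nonincreasing order. So although our existence proof is nonconstructive, its decompositions can be computed as in [17].

## 5 Truncated Hot-SVD and Sequentially Truncated Hot-SVD

For completeness we recover the error bounds of [17, Theorems 5.1 and 5.2]. The argument is the standard one for HOSVD [4, 16], applied to each face; see also [6]. We assume $L=cW$ for both bounds, as the proofs in [17] do.

Fix $1\le r_n\le I_n$ and a decomposition as in Theorem 4.1. Both approximations have the form

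$$
\widehat{\mathcal A}=\mathcal A*_1(\mathcal V_1*\mathcal V_1^H)\cdots*_N(\mathcal V_N*\mathcal V_N^H).
$$

In the *truncated* Hot-SVD, $\mathcal V_n$ consists of the first $r_n$ columns of $\mathcal U_n$. In the *sequentially truncated* Hot-SVD, it consists of the first $r_n$ columns of a unitary tubal matrix that satisfies (b), in mode $n$, for the tensor $\mathcal A*_1\mathcal V_1^H\cdots*_{n-1}\mathcal V_{n-1}^H$.

**Theorem 5.1 (Error bounds).** *Let $L=cW$ with $c\ne0$ and $W$ unitary. Let $\mathcal B=\mathcal C*_1\mathcal Y_1\cdots*_N\mathcal Y_N$, where $\mathcal C\in\mathbb C_p^{r_1\times\cdots\times r_N}$, $\mathcal Y_n\in\mathbb C_p^{I_n\times r_n}$ and $\mathcal Y_n^H*\mathcal Y_n=\mathcal I$. Both approximations satisfy*

$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le\sum_{n=1}^N\sum_{\alpha>r_n}\|\mathcal S_{i_n=\alpha}\|^2\le N\,\|\mathcal A-\mathcal B\|^2 .
$$

*Proof.* By (F4) it suffices to treat one face, which we write in ordinary letters.

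We first verify Ky Fan's inequality [3] in the form needed. For a tensor $T$, Theorem 4.1 and Property 4.1 (with $p=1$) give an orthonormal eigenbasis $(u_\alpha)$ of $G_n(T)$ with nonincreasing eigenvalues $\lambda_\alpha$. Let $P$ be an orthogonal projector of rank $r=r_n$. The numbers $q_\alpha=\|Pu_\alpha\|^2$ lie in $[0,1]$ and sum to $r$. Hence

$$
\|T\times_n(I-P)\|^2-\sum_{\alpha>r}\lambda_\alpha=\sum_{\alpha\le r}\lambda_\alpha(1-q_\alpha)-\sum_{\alpha>r}\lambda_\alpha q_\alpha\ge\lambda_r\Big(r-\sum_\alpha q_\alpha\Big)=0.\tag{5.1}
$$

Equality holds when $P$ projects onto the first $r$ vectors of any such basis.

Put $P_n=V_nV_n^H$, $A_0=A$ and $A_n=A_{n-1}\times_nP_n$. Let $Q_n$ project onto the first $r_n$ columns of $U_n$. The maps $\times_nP_n$ are commuting orthogonal projectors, so

$$
\begin{aligned}
\|A-A_N\|^2&=\|A\|^2-\|A_N\|^2=\sum_n\|A_{n-1}\times_n(I-P_n)\|^2\\
&\le\sum_n\|A_{n-1}\times_n(I-Q_n)\|^2\\
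&\le\sum_n\|A\times_n(I-Q_n)\|^2=\sum_n\sum_{\alpha>r_n}\|S_{i_n=\alpha}\|^2 .
\end{aligned}
$$

In the truncated case the first inequality is an equality, since $P_n=Q_n$. In the sequential case, (4.1) shows that the columns of $V_n$ are leading eigenvectors of $G_n(A_{n-1})$, so (5.1) applies. The second inequality holds because projectors in other modes commute with $\times_n(I-Q_n)$ and do not increase norms.

Finally, $B\times_n(I-Y_nY_n^H)=0$, so (5.1) gives

$$
\sum_{\alpha>r_n}\|S_{i_n=\alpha}\|^2\le\|(A-B)\times_n(I-Y_nY_n^H)\|^2\le\|A-B\|^2 .
$$

Summing over $n$ finishes the proof. ∎

## 6 Conclusions

A Hot-SVD is obtained by minimizing the index moment on each face. All-orthogonality and face-wise ordering both come from inequality (3.1), and no matrix factorization is needed to prove that the decomposition exists. Taking $p=1$ and $L$ the identity gives the same proof for the ordinary complex HOSVD.
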